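\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{Theo}{Theorem}[section]
\newtheorem{assumption}[Theo]{Assumption}
\newtheorem{lemm}{Lemma}[section]
\newtheorem{rema}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cF}{\mathcal F}
\newcommand{\cB}{\mathcal B}
\newcommand{\cI}{\mathcal I}
\newcommand{\cV}{\mathcal V}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\He}{\mathsf H}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\MISE}{MISE}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{Step #1:}}

\title{\bf Sharp Observation Horizons for Bernstein Estimation and Le Cam Equivalence in Jump-Diffusions with Random Intensities}
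\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider $n$ independent basic affine jump-diffusions whose jump intensities are unobserved random effects with density $f$ on $[0,1]$. The $i$-th path is observed up to time $T_i$. Fathallah obtained the bias, variance, mean integrated squared error and limit law of a Bernstein estimator of $f$ when a common horizon tends to infinity before $n$. We establish these expansions, with the same constants, for a corrected estimator under joint asymptotics and arbitrary unequal horizons. The only requirement on the horizons is $n^{-1}\sum_i\min(1,n^{2/5}/T_i)\to0$. For orders $m\gtrsim n^{2/5}$, the ideal Bernstein estimator can be reproduced to first order if and only if $n^{-1}\sum_i\min(1,m/T_i)\to0$. We then determine when the paths are asymptotically equivalent, in Le Cam's sense, to the random effects themselves. For densities of smoothness $s\ge2$ bounded away from zero, we give a necessary and sufficient condition on the horizons, which reads $T/n^{5/(4s+2)}\to\infty$ when they are equal. For densities that may vanish, and equal horizons, the condition is $T/n\to\infty$ if $s=2$ and $T\ge n^{1-o(1)}$ if $s>2$.
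\end{abstract}

\noindent\textbf{Keywords:} Basic affine jump-diffusion; random effects; Poisson mixture; Bernstein polynomials; unbalanced panel; Le Cam distance.

\noindent\textbf{Mathematics Subject Classification 2020:} 62G07; 62G20; 62B15; 60H10.

\section{Introduction}

Stochastic differential equations with random effects describe populations whose members follow the same dynamics with individual coefficients; see, e.g., \cite{DGS}. The distribution of these coefficients is often estimated in two stages. Each coefficient is first estimated from its own path, and the estimates are then treated as a sample. This raises the question of how long the paths must be for the first stage to cost nothing.

The basic affine jump-diffusion (BAJD) of Duffie and G\^arleanu \cite{DG} adds positive compound Poisson jumps to a square-root diffusion. Fathallah \cite{F1} lets the jump intensities $C_1,\dots,C_n$ be random, with a density $f\in C^2([0,1])$, and applies a Bernstein estimator of order $m$ to the empirical jump frequencies. Theorems 2.4--2.6 of \cite{F1} show that this estimator inherits the bias, variance, mean integrated squared error (MISE) and limit law of the \emph{ideal} estimator, computed from the $C_i$. The limit there is sequential: the common horizon $T$ tends to infinity while $n$ and $m$ are fixed. Joint limits and unequal horizons are left as open problems.

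The jump counts are sufficient, so the model is a Poisson mixture. At a fixed horizon the rates are logarithmic \cite{Hen}, and estimators for long horizons were proposed by Comte and Genon-Catalot \cite{CGC}. The closest work is \cite{F2}, a reworked version of \cite{F1}. For equal horizons and $C^2$ densities that vanish with their derivative at both endpoints, it finds the minimax MISE rate for polynomial horizons, and shows that $n^{-4/5}$ is attained when $T\gtrsim n^{2/5}$. It also gives sufficient conditions for plug-in estimators to keep the leading term of the ideal MISE, and examples where they lose it at horizons as long as $m^{3/2}$ or $m^2\log m$. For binomial mixtures, Lee and Kennedy \cite{LK} obtain pointwise minimax rates, allowing unequal numbers of trials. Bias corrections for distributions estimated from noisy draws are developed by Jochmans and Weidner \cite{JW}.

These results concern rates or particular estimators. We give necessary and sufficient conditions for the first stage to be negligible, expressed through
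\begin{equation}\label{eq:ell}
\ell_n(t):=\frac1n\sum_{i=1}^n\min\Bigl(1,\frac t{T_i}\Bigr),\qquad t>0 .
\end{equation}
We first construct an estimator for which the expansions of \cite{F1} hold jointly as soon as $\ell_n(n^{2/5})\to0$. No boundary or positivity condition on $f$ is needed. At the optimal order $m\asymp n^{2/5}$, this condition is also necessary, for every single $f$, for any estimator to reproduce the ideal one.

We then pass from one estimator to all statistical procedures, and ask when the paths are asymptotically equivalent to $(C_1,\dots,C_n)$ in Le Cam's sense. For densities of smoothness $s\ge2$ bounded away from zero, this happens exactly when $\sqrt K\,\ell_n(K^2)\to0$, where $K\asymp n^{1/(2s+1)}$. For equal horizons we also settle the case where $f$ may vanish. For $C^2$ densities there are thus three sharp thresholds for $T$: $n^{2/5}$ for the Bernstein estimator, $n^{1/2}$ for all procedures under positivity, and $n$ for all procedures without it. We know of no earlier equivalence result for this model.

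Our method replaces each jump frequency by a posterior draw, a device known in psychometrics as a plausible value \cite{Mis}. The associated operator is a truncated and weighted form of the Sz\'asz--Durrmeyer operator \cite{MT}. Three further ideas are borrowed. Treating two halves of the sample in turn comes from Nussbaum \cite{Nus}, and shuffling imperfect draws comes from sample amplification \cite{AGHSV}. Lower bounds on deficiencies through many simultaneous tests appear in \cite{RSH,Wik,AGHSV}. That small densities can obstruct equivalence was shown in \cite{RSH} for the Gaussian approximation.

Section~\ref{sec:model} presents the model and the results on Bernstein estimation. Section~\ref{sec:lecam} treats Le Cam equivalence and ends with special cases. The auxiliary lemmas are proved in Appendix~\ref{app}.

\section{BAJD random-effect model with unequal horizons}\label{sec:model}

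\subsection{Preliminaries}

The norms $\|\cdot\|_p$ and the product $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure on $[0,1]$. Constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ never depend on $n$, $m$ or the horizons. We write $\TV$, $\KL$ and $\chi^2$ for the usual divergences, $\He^2(p,q)=\int(\sqrt p-\sqrt q)^2$, and call $1-\He^2/2$ the affinity. We use the inequalities \cite[Section 2.4]{Tsy}
\[
\tfrac12\He^2\le\TV\le\He,\qquad \TV\le\sqrt{\KL/2},\qquad 1-\TV\ge\tfrac12e^{-\KL},\qquad \KL\le\log(1+\chi^2),
\]
and the subadditivity of $\He^2$ over products.

For $i=1,\dots,n$ we observe
\[
\dd Y^{(i)}_t=(a-bY^{(i)}_t)\dd t+\sigma\sqrt{Y^{(i)}_t}\dd W^{(i)}_t+\dd J^{(i)}_t,\qquad Y_0^{(i)}=y_0,\quad 0\le t\le T_i .
\]
Here $a,b,\sigma,y_0>0$ are fixed. The horizons $T_i>0$ are deterministic and may depend on $n$. The first assumption below is in force throughout the paper.

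\begin{assumption}\label{ass:pop}
The triples $(C_i,W^{(i)},J^{(i)})$ are independent, and $C_i$ has density $f$ on $[0,1]$. Given $C_i$, the process $W^{(i)}$ is a Brownian motion, and $J^{(i)}$ is an independent compound Poisson process with intensity $C_i$ and a fixed jump law on $(0,\infty)$ with finite mean.
\end{assumption}

\begin{assumption}\label{ass:C2}
The density $f$ belongs to $C^2([0,1])$.
\end{assumption}

For uniform statements, let $s\ge2$ and $r=\lceil s\rceil-1$. We denote by $\cF(s,L,\kappa)$ the set of densities on $[0,1]$ such that
\[
f\ge\kappa,\qquad \max_{0\le j\le r}\|f^{(j)}\|_\infty\le L,\qquad |f^{(r)}(x)-f^{(r)}(y)|\le L|x-y|^{s-r}.
\]

Let $N_i$ be the number of jumps of the $i$-th path. Given $C_i=x$, it has the law $\pi_{T_i}(\cdot|x)$, where $\pi_T(l|x)=e^{-Tx}(Tx)^l/l!$. Given $N_i$, the joint law of the jump times, the jump sizes and the Brownian motion does not involve $C_i$. Hence the paths and the counts carry the same information about the $C_i$ and about $f$. Our procedures use only the counts.

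A direct summation gives
\begin{equation}\label{eq:chi}
\sum_{l\ge0}\frac{\pi_T(l|y)^2}{\pi_T(l|x)}=e^{T(y-x)^2/x}.
\end{equation}
Let $g$ and $\phi$ take values in a Hilbert space, and put $\mathcal R(x)=\sum_l\pi_T(l|x)\|g(x)-\phi(l)\|^2$. By \eqref{eq:chi}, $\sum_l\min\{\pi_T(l|x),\pi_T(l|x+h)\}\ge\frac12e^{-Th^2/x}$. Consequently,
\begin{equation}\label{eq:two}
\mathcal R(x)+\mathcal R(x+h)\ge\tfrac14\|g(x+h)-g(x)\|^2e^{-Th^2/x}.
\end{equation}

\subsection{Imputation of the individual random intensities}

Let $w$ be a positive function on $[0,1]$. The \emph{$w$-imputation} of a count $l$ with horizon $T$ is a draw from the density
\[
\varpi_l(y)\propto w(y)\,y^le^{-Ty},\qquad y\in[0,1].
\]
For $w=1$ this is a truncated Gamma law. Different counts are always imputed independently. Let $\xi_x$ be the $w$-imputation of a count with law $\pi_T(\cdot|x)$, and set
\[
P_{w,T}\,g(x):=\E g(\xi_x),\qquad P_T:=P_{1,T},\qquad P_\infty:=I .
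\]
We write $\mathcal Mg(x)$ for the supremum of the averages of $|g|$ over the subintervals of $[0,1]$ containing $x$. The maximal inequality \cite[Chapter I]{Ste} states that $\|\mathcal Mg\|_2\lesssim\|g\|_2$.

The first lemma shows that imputation has an error of order $1/T$, apart from a boundary layer that is governed by the slope at $1$. It is proved, like all the lemmas, in Appendix~\ref{app}.

\begin{lemm}\label{lem:op}
Let $\log w$ be $\Lambda$-Lipschitz. Then $P_{w,T}$ is a self-adjoint contraction of $L^2(w)$, and the $w$-imputation of $N_i$ has density $wP_{w,T_i}(f/w)$. For $T\ge1$, the following bounds hold with constants depending only on $\Lambda$.
\begin{enumerate}
\item[(i)] $\E(\xi_x-x)^4\lesssim T^{-2}$. The function $\mu(x):=\E(\xi_x-x)$ satisfies $|\mu(x)|\lesssim T^{-1}+T^{-2}(1-x)^{-3}$ and $\|\mu\|_1\lesssim T^{-1}$.
\item[(ii)] If $g$ has a Lipschitz derivative, then
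\[
|P_{w,T}\,g(x)-g(x)|\lesssim\frac{\mathcal Mg''(x)}T+|g'(1)|\,\omega_T(x),\qquad \omega_T(x):=\min\Bigl\{\frac1{\sqrt T},\frac1{T(1-x)}\Bigr\}.
\]
\end{enumerate}
\end{lemm}

We also need a pilot estimator that is accurate up to the boundary. Put $K=\lceil n^{1/(2s+1)}\rceil$ and divide $[0,1]$ into $K$ equal cells $I_1,\dots,I_K$. Let $\cV$ be the space of functions that are polynomials of degree at most $r$ on each cell. Their derivatives are taken cell by cell. Given independent variables $(X_i)_{i\in S}$ with densities $P_{T_i}f$, put $\bar P=|S|^{-1}\sum_{i\in S}P_{T_i}$ and define $\widehat v\in\cV$ by
\begin{equation}\label{eq:pilot}
\langle\bar P\widehat v,\phi\rangle=\frac1{|S|}\sum_{i\in S}\phi(X_i)\qquad\text{for all }\phi\in\cV .
\end{equation}
We set $\widehat v=0$ if this system is singular. The value $T_i=\infty$, which corresponds to an exact observation, is allowed here. Finally, let
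\[
\|u\|_{[K]}^2:=\|u\|_2^2+K^{-2}\|u'\|_2^2+K^{-4}\|u''\|_2^2+u(1)^2+K^{-2}u'(1)^2 .
\]

\begin{lemm}\label{lem:pilot}
There is $\varepsilon_0\in(0,1)$, depending only on $s$, with the following property. If $|S|\ge n/3$ and $T_i\ge K^2/\varepsilon_0$ for all $i\in S$, then, uniformly over $f\in\cF(s,L,\kappa)$,
\[
\E\|\widehat v-f\|_{[K]}^2\lesssim K^{-2s}.
\]
The same bound holds for an estimator $w$ with values in $\cF(s,L,\kappa)$.
\end{lemm}

\subsection{Bernstein estimation under joint asymptotics}

Write $p_j(M,u)=\binom Mju^j(1-u)^{M-j}$ and
\[
k_m(u,x):=m\,p_{\min(\lfloor mx\rfloor,m-1)}(m-1,u),\qquad \cB_mg(u):=\int_0^1k_m(u,x)g(x)\dd x .
\]
Note that $\cB_m1=1$. The ideal Bernstein estimator, due to Vitale \cite{Vit}, is $\widetilde f_m=n^{-1}\sum_ik_m(\cdot,C_i)$. Put
\[
\psi(u)=\frac1{\sqrt{4\pi u(1-u)}},\quad \beta_f(u)=\frac{(1-2u)f'(u)+u(1-u)f''(u)}2,\quad A_f=\langle f,\psi\rangle,\quad B_f=\|\beta_f\|_2^2 .
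\]
We use the following facts from Lemmas 2.2--2.4 of \cite{F1} and their proofs. For $f\in C^2([0,1])$, a continuous density $g$ and a fixed $u\in(0,1)$, as $m\to\infty$,
\begin{gather}
\|\cB_mf-f-\beta_f/m\|_\infty=o(1/m),\label{eq:B1}\\
m^{-1/2}\!\int_0^1k_m(u,x)^2g(x)\dd x\to g(u)\psi(u),\qquad m^{-1/2}\!\int_0^1\|k_m(\cdot,x)\|_2^2\,g(x)\dd x\to A_g,\label{eq:B2}\\
\sup_xk_m(u,x)=O(\sqrt m),\qquad \|k_m(\cdot,x)\|_2^2\lesssim\sqrt m\,\psi(x)\quad\text{for all }x\in(0,1).\label{eq:B3}
\end{gather}

In this subsection we take $s=2$, so that $K=\lceil n^{1/5}\rceil$, and we put $\ell=\ell_n(K^2)$. We keep the individuals in
\[
S:=\bigl\{i:\min(1,K^2/T_i)\le\sqrt\ell\,\bigr\}.
\]
For $i\in S$, let $X_i$ be the $1$-imputation of $N_i$, and let $\widehat v$ be given by \eqref{eq:pilot}. With $\id(x)=x$, the corrected Bernstein estimator is
\begin{equation}\label{eq:est}
\widehat f_m:=\frac1{|S|}\sum_{i\in S}k_m(\cdot,X_i)+\widehat v\,'(1)\,\cB_m(\id-\bar P\,\id).
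\end{equation}
The second term removes the boundary layer. The next theorem gives the joint expansions.

\begin{Theo}\label{thm:bern}
Let Assumption~\ref{ass:C2} hold, and let $n\to\infty$ with $m=m_n\to\infty$ and $\ell_n(n^{2/5})\to0$. Then
\begin{equation}\label{eq:mise}
\MISE(\widehat f_m)=A_f\frac{\sqrt m}n+\frac{B_f}{m^2}+o\Bigl(\frac{\sqrt m}n+\frac1{m^2}\Bigr).
\end{equation}
For every fixed $u\in(0,1)$,
\[
\E\widehat f_m(u)-f(u)=\frac{\beta_f(u)}m+o\Bigl(\frac1m+n^{-2/5}\Bigr),\qquad
\Var\widehat f_m(u)=\frac{\sqrt m}nf(u)\psi(u)+o\Bigl(\frac{\sqrt m}n+n^{-4/5}\Bigr).
\]
If moreover $f(u)>0$, $m\gtrsim n^{2/5}$ and $m=o(n^2)$, then
\[
n^{1/2}m^{-1/4}\bigl[\widehat f_m(u)-f(u)-\beta_f(u)/m\bigr]\xrightarrow{\ \mathcal D\ }\mathcal N\bigl(0,f(u)\psi(u)\bigr).
\]
\end{Theo}

\begin{proof}[\bf Proof of Theorem~\ref{thm:bern}]
Since $\ell_n(\lambda t)\le\max(1,\lambda)\ell_n(t)$, we have $\ell\to0$. By Markov's inequality, $|S|\ge(1-\sqrt\ell)n$. For large $n$, every $i\in S$ has $T_i\ge K^2/\sqrt\ell$. Lemma~\ref{lem:pilot} therefore applies and gives $\E(\widehat v\,'(1)-f'(1))^2\lesssim K^{-2}$.

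Write $\widehat f_m=\cB_mf+Z+R$, where
\[
Z=\frac1{|S|}\sum_{i\in S}\bigl[k_m(\cdot,X_i)-\E k_m(\cdot,X_i)\bigr],\qquad R=\cB_m(\bar P-I)\bigl(f-\widehat v\,'(1)\,\id\bigr).
\]
Apply Lemma~\ref{lem:op}(ii) to $f-\widehat v\,'(1)\,\id$, whose second derivative is $f''$. This yields
\begin{equation}\label{eq:R}
\E\|R\|_\infty^2\lesssim\max_{i\in S}\bigl(T_i^{-2}+K^{-2}T_i^{-1}\bigr)\lesssim K^{-4}\sqrt\ell=o(n^{-4/5}).
\end{equation}
The same lemma gives $\|\bar Pf-f\|_\infty\to0$. Since $0\le\E k_m(u,X_i)\le\|f\|_\infty$, we have, uniformly in $u$,
\[
|S|\Var Z(u)=\int_0^1k_m(u,x)^2\,\bar Pf(x)\dd x+O(1).
\]
Using \eqref{eq:B2} with $g=f$ and $g=1$, we obtain
\[
\Var Z(u)=\frac{\sqrt m}n\bigl(f(u)\psi(u)+o(1)\bigr),\qquad \E\|Z\|_2^2=\frac{\sqrt m}n\bigl(A_f+o(1)\bigr).
\]
The three expansions now follow from \eqref{eq:B1}, \eqref{eq:R} and the Cauchy--Schwarz inequality. For \eqref{eq:mise}, note that $n^{-4/5}\le\sqrt m/n+m^{-2}$ for every $m$.

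By \eqref{eq:B3}, the independent summands of $n^{1/2}m^{-1/4}Z(u)$ are $O(m^{1/4}n^{-1/2})=o(1)$, so Lindeberg's theorem applies. When $m\gtrsim n^{2/5}$, both $R(u)$ and the remainder in \eqref{eq:B1} are negligible on this scale.
\end{proof}

To compare $\widehat f_m$ with the ideal estimator itself, we need the scale on which the kernel varies.

\begin{lemm}\label{lem:gram}
As $m\to\infty$, uniformly for $x$ in a compact subset of $(0,1)$ and $|y-x|\le m^{-1/2}$,
\[
m^{-1/2}\|k_m(\cdot,x)-k_m(\cdot,y)\|_2^2=2\psi(x)\Bigl[1-\exp\Bigl(-\frac{m(x-y)^2}{4x(1-x)}\Bigr)\Bigr]+o(1).
\]
\end{lemm}

We can now say exactly when the reduction to the ideal estimator is possible.

\begin{Theo}\label{thm:iff}
Let Assumption~\ref{ass:C2} hold, and let $m=m_n\gtrsim n^{2/5}$. The following statements are equivalent.
\begin{enumerate}
\item[(a)] $\ell_n(m)\to0$.
\item[(b)] $\E\|\widehat f_m-\widetilde f_m\|_2^2=o(\MISE(\widetilde f_m))$.
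\item[(c)] Some estimator $g_n$ based on the paths, possibly randomized and even allowed to depend on $f$, satisfies $\E\|g_n-\widetilde f_m\|_2^2=o(\MISE(\widetilde f_m))$.
\end{enumerate}
\end{Theo}

\begin{proof}[\bf Proof of Theorem~\ref{thm:iff}]
By \eqref{eq:B1} and \eqref{eq:B2}, $\MISE(\widetilde f_m)\asymp\sqrt m/n$. Clearly (b) implies (c).

\step1 Assume (a). Then $\ell\to0$, and \eqref{eq:R} gives $\E\|R\|_2^2=o(\sqrt m/n)$. The difference $\widehat f_m-\widetilde f_m-R$ is a sum of independent centered terms. Its mean squared norm is therefore at most
\begin{equation}\label{eq:sum}
\sum_{i\in S}\E\Bigl\|\frac{k_m(\cdot,X_i)}{|S|}-\frac{k_m(\cdot,C_i)}n\Bigr\|_2^2+\sum_{i\notin S}\frac{\E\|k_m(\cdot,C_i)\|_2^2}{n^2}.
\end{equation}
The densities of $X_i$ and $C_i$ are bounded by $\|f\|_\infty$, and $\psi$ is integrable. By \eqref{eq:B3}, each term of \eqref{eq:sum} is $O(\sqrt m/n^2)$, and the variables $m^{-1/2}\|k_m(\cdot,X_i)-k_m(\cdot,C_i)\|_2^2$ are uniformly integrable.

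All but $o(n)$ indices belong to $S$ and satisfy $m/T_i\le\ell_n(m)^{1/2}$. Uniformly over these indices, $m\E(X_i-C_i)^2\to0$ by Lemma~\ref{lem:op}(i). By Lemma~\ref{lem:gram}, the variables above then tend to zero in probability, hence in mean. As $|S|/n\to1$, the sum \eqref{eq:sum} is $o(\sqrt m/n)$. This proves (b).

\step2 Assume that (a) fails. Along a subsequence, $\ell_n(m)\ge2\eta$ for some $\eta>0$, so at least $\eta n$ indices satisfy $T_i\le m/\eta$. The best predictor of $\widetilde f_m$ is its conditional mean given the counts. By independence,
\[
\E\|g_n-\widetilde f_m\|_2^2\ge\frac1{n^2}\sum_{i=1}^n\E\bigl\|k_m(\cdot,C_i)-\E[k_m(\cdot,C_i)\mid N_i]\bigr\|_2^2 .
\]
Choose a compact interval in $(0,1)$ on a neighborhood of which $f$ is bounded away from zero. Integrate \eqref{eq:two} over it, with $g(x)=k_m(\cdot,x)$ and $h=m^{-1/2}$. By Lemma~\ref{lem:gram}, every index with $T_i\le m/\eta$ contributes at least $c\sqrt m$ to the sum, where $c>0$ depends only on $f$ and $\eta$. Hence (c) fails.
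\end{proof}

\begin{rema}
\begin{enumerate}
\item For equal horizons, Theorem~\ref{thm:bern} requires $T/n^{2/5}\to\infty$. If $T=o(n^{2/5})$, no estimator attains even the rate $n^{-4/5}$ uniformly over large $C^2$ balls, by \cite[Theorem 2.1]{F2} and monotonicity in $T$.
\item The estimator of \cite{F1}, built from $\min(N_i/T,1)$, has to be modified. Let $f(1)>0$, $T\to\infty$ and $T=o(m^2)$. Intensities in $[1-T^{-1/2},1]$ give $\p(N_i\ge T)\gtrsim T^{-1/2}$. The mean of that estimator on $[1-1/m,1]$ is then $\gtrsim m/\sqrt T\to\infty$, and its MISE is $\gtrsim m/T$. For $m\asymp n^{2/5}$, it thus violates \eqref{eq:mise} whenever $T=o(n^{4/5})$.
\item By Jensen's inequality, (b) remains true when $\widehat f_m$ is replaced by its conditional mean given the counts, which is not randomized.
\end{enumerate}
\end{rema}

\section{Equivalence with the ideal experiment}\label{sec:lecam}

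Let $\p_f$ be the law of the $n$ paths. The ideal experiment consists in observing $C_1,\dots,C_n$. The paths can be simulated from it, so the Le Cam distance between the two experiments over a class $\cF$ is
\[
\Delta_n(\cF)=\inf_{\mathsf M}\sup_{f\in\cF}\TV\bigl(\mathsf M\p_f,f^{\otimes n}\bigr),
\]
where $\mathsf M$ ranges over Markov kernels. Thus $\Delta_n\to0$ means that the paths can be turned into a synthetic sample that no test can asymptotically tell apart from $n$ independent draws from $f$. Every ideal procedure, including a Bernstein estimator with any data-driven order, then keeps its limit law and its asymptotic risk under bounded losses.

Our upper bounds use the following scheme. For $n\ge2$, split the indices into sets $\cI_1$ and $\cI_2$ of sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$, both at least $n/3$. Suppose that we have two procedures.
\begin{enumerate}
\item[(S1)] A pilot computed from the counts in $\cI_1$ is used to convert the counts in $\cI_2$ into a synthetic sample.
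\item[(S2)] A pilot computed from $(C_i)_{i\in\cI_2}$ is used to convert the counts in $\cI_1$ into a synthetic sample.
\end{enumerate}
Let $\epsilon_1$ and $\epsilon_2$ bound, uniformly in $f$, the expected total variation distance between the conditional law of the synthetic sample, given the data behind the pilot, and the corresponding power of $f$. Run (S1), and then run (S2) with the output of (S1) in place of $(C_i)_{i\in\cI_2}$. This substitution changes the joint law of the inputs of (S2) by at most $\epsilon_1$. Hence
\begin{equation}\label{eq:split}
\Delta_n\le\epsilon_1+\epsilon_2 .
\end{equation}

\subsection{Densities bounded away from zero}

We need three lemmas. The first shows that, after shuffling, the error of a sample is essentially that of its average density. This is what makes some very short paths harmless.

\begin{lemm}\label{lem:shuffle}
Let $f\ge\kappa>0$ and $q_1,\dots,q_M$ be densities. Let $Q$ be the law of independent draws from $q_1,\dots,q_M$, listed in uniformly random order. Then
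\[
\kappa\,\KL(Q,f^{\otimes M})\le M\Bigl\|\frac1M\sum_i(q_i-f)\Bigr\|_2^2+\frac{1+\log M}M\sum_i\|q_i-f\|_2^2 .
\]
\end{lemm}

The other two serve for the lower bound. We write $\Phi$ for the standard normal distribution function.

\begin{lemm}\label{lem:test}
Let $U_1,\dots,U_M$ be independent and centered under $Q_0$, with $|U_i|\le1$, and let $0<\delta\le1/2$. Let $Q_\pm$ have density $\prod_i(1\pm\delta U_i)$ with respect to $Q_0$. Suppose that $\varsigma:=\delta(\sum_i\E_0U_i^2)^{1/2}$ lies in a fixed compact subset of $(0,\infty)$. Then the optimal guess of a uniform sign is correct with probability $\Phi(\varsigma)+O(\delta)$.
\end{lemm}

\begin{lemm}\label{lem:ramp}
Given $K\ge1$, $p_*\in[0,1]$ and $A>0$, there is a nondecreasing $G:\mathbb R\to[0,1]$ with the following property. Let $\Sigma$ and $\Sigma'$ be sums of $K$ independent Bernoulli variables with parameters $p_j$ and $p_j'\le p_j$, where $|p_j-p_*|\le A/\sqrt K$. Then
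\[
\E G(\Sigma)-\E G(\Sigma')\ge\frac3{8(A+4)}\min\Bigl\{1,\frac1{\sqrt K}\sum_j(p_j-p_j')\Bigr\}.
\]
\end{lemm}

The following theorem characterizes equivalence for arbitrary horizons.

\begin{Theo}\label{thm:pos}
Let $s\ge2$, $L>1$, $0<\kappa<1$ and $\Delta_n=\Delta_n(\cF(s,L,\kappa))$. Put
\[
K=\lceil n^{1/(2s+1)}\rceil,\qquad \ell=\ell_n(K^2),\qquad \rho_n=\sqrt K\,\ell .
\]
There is $c_1\ge1$ such that, for all $n\ge2$ and all horizons,
\[
\Delta_n\lesssim\rho_n+\ell^{3/4},\qquad\text{and}\qquad \Delta_n\asymp\min(1,\rho_n)\quad\text{if }\ell\ge c_1K^{-2}.
\]
All constants depend only on $(s,L,\kappa)$. In particular, $\Delta_n\to0$ if and only if $\rho_n\to0$.
\end{Theo}

\begin{proof}[\bf Proof of Theorem~\ref{thm:pos}]
Put $a_i=\min(1,K^2/T_i)$. Step 1 proves the upper bound, and Steps 2--4 prove the lower bound.

\step1 We may assume that $\ell\le\varepsilon_0/2$, since $\Delta_n\le1$. Let $\cI_1$ contain the longest horizons. By Markov's inequality, $a_i\le2\ell\le\varepsilon_0$ on $\cI_1$. We can therefore apply Lemma~\ref{lem:pilot} to the $1$-imputations of these counts in (S1), and to the exact observations in (S2). In both cases we obtain $w\in\cF(s,L,\kappa)$ such that $\Theta:=\|w-f\|_{[K]}$ satisfies $\E\Theta^2\lesssim K^{-2s}$. We replace the $M$ counts of the other half by their $w$-imputations, and shuffle them.

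Put $g=f/w=1+(f-w)/w$. Since $w\ge\kappa$ and $w,w',w''$ are bounded by $L$,
\[
\|g-1\|_2\lesssim\Theta,\qquad\|g''\|_2\lesssim K^2\Theta,\qquad|g'(1)|\lesssim K\Theta .
\]
Given $w$, the $i$-th imputation has a density $q_i$ with $q_i-f=w(P_{w,T_i}-I)(g-1)$. If $T_i<K^2$, the contraction property gives $\|q_i-f\|_2\lesssim\Theta$. If $T_i\ge K^2$, we use Lemma~\ref{lem:op}(ii), the maximal inequality and $\|\omega_T\|_2^2\le2T^{-3/2}$. In both cases,
\[
\|q_i-f\|_2\lesssim\Theta\,\bigl(a_i+K^{-1/2}a_i^{3/4}\bigr)\le2\Theta\,a_i^{3/4}.
\]
Now $n^{-1}\sum_ia_i^{3/4}\le\ell^{3/4}$ and $\sum_ia_i^{3/2}\le(n\ell)^{3/2}$. By Lemma~\ref{lem:shuffle}, the expected divergence from $f^{\otimes M}$ is at most a constant times
\[
nK^{-2s}\bigl(\ell+K^{-1/2}\ell^{3/4}\bigr)^2+K^{-2s}\sqrt n\,(1+\log n)\,\ell^{3/2}\lesssim(\rho_n+\ell^{3/4})^2 .
\]
Here we used $n\le K^{2s+1}$ and $K^{-2s}\le n^{-4/5}$. Pinsker's inequality and \eqref{eq:split} give the upper bound. Note that $\ell^{3/4}\le\rho_n$ when $\ell\ge K^{-2}$.

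\step2 From now on let $\ell\ge c_1K^{-2}$, with $c_1$ large. As $\ell\le1$, this forces $n$ to be large, and in particular $16K^3\le n$. Fix a smooth $1$-periodic function $\varphi$ with mean zero and $|\varphi|\le1$, which vanishes near the integers and equals $t-1/2$ on $[1/4,3/4]$. Put $v=\int_0^1\varphi^2$ and $\delta=\epsilon\sqrt{K/n}\lesssim\epsilon K^{-s}$. For $\theta\in\{-1,1\}^K$, define
\[
f_\theta(x)=1+\delta\,\theta_j\,\varphi(Kx),\qquad x\in I_j .
\]
The derivative of order $d$ of $f_\theta-1$ is $O(\epsilon K^{d-s})$ for $d\le r+1$. Thus $f_\theta\in\cF(s,L,\kappa)$ for a small fixed $\epsilon$. We give $\theta$ the uniform prior.

We enlarge the data. Besides $N_i$, reveal the index $j(i)$ of the cell containing $C_i$. Also toss an independent fair coin, and reveal $C_i$ on heads. This can only increase Bayes gains.

Let $\E_0$ refer to the uniform density. Put $U_i=\varphi(KC_i)$, and let $V_i$ be its conditional mean under $\E_0$ given the enlarged $i$-th observation. The likelihood ratio of one individual is $1+\delta\theta_{j(i)}U_i$ in the ideal experiment, and $1+\delta\theta_{j(i)}V_i$ in the enlarged one. The labels $j(i)$ are independent and uniform for every $\theta$. Under $\E_0$ and given the labels, $U_i$ and $V_i$ are centered with variances $v$ and $v-\lambda_i$, where
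\[
\lambda_i:=\E_0\bigl[(U_i-V_i)^2\mid j(i)\bigr]\le v/2 .
\]
The last inequality is due to the coin.

\step3 We bound the lost information from below. On tails, $V_i$ is a function of $(N_i,j(i))$. Let $h=\frac14\min(K^{-1},T_i^{-1/2})$, and consider the points $x\ge1/2$ for which the fractional part of $Kx$ lies in $[1/4,1/2]$. They form a set of measure at least $1/12$. For such $x$, the points $x$ and $x+h$ lie in the same cell, $\varphi(Kx+Kh)-\varphi(Kx)=Kh$, and $T_ih^2/x\le1/8$. Integrating \eqref{eq:two} over this set gives
\[
\E\lambda_i\gtrsim(Kh)^2=a_i/16 .
\]
The $\lambda_i$ are independent with values in $[0,1]$, and $n\ell\ge c_1$. By Chebyshev's inequality, $\sum_i\lambda_i$ exceeds half its mean with probability at least $3/4$.

Let $n_j$ be the number of labels equal to $j$. Chebyshev's inequality and a union bound show that $\max_j|Kn_j/n-1|>1/(2\sqrt K)$ has probability at most $4K^3/n\le1/4$. Hence, with probability at least $1/2$, the labels satisfy
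\begin{equation}\label{eq:good}
\sum_i\lambda_i\gtrsim n\ell,\qquad\max_j\Bigl|\frac{Kn_j}n-1\Bigr|\le\frac1{2\sqrt K}.
\end{equation}

\step4 Consider the problem of guessing $\theta$, the gain being $G$ of the number of correct signs, for a nondecreasing $G$ with values in $[0,1]$. In both experiments the posterior law of $\theta$ is a product. It is therefore optimal to guess each sign by its posterior mode. Given the labels, the $K$ successes are independent. Denote their probabilities by $p_j$ in the ideal experiment and by $p_j'$ in the enlarged one. We always have $p'_j\le p_j$, since the enlarged data are a randomization of the ideal data that preserves the labels.

On \eqref{eq:good}, Lemma~\ref{lem:test} gives $p_j=\Phi(\varsigma_j)+O(\delta)$ and $p_j'=\Phi(\varsigma_j')+O(\delta)$, where
\[
\varsigma_j^2=\epsilon^2v\,\frac{Kn_j}n,\qquad \varsigma_j'^{\,2}=\varsigma_j^2-\delta^2\sum_{i:\,j(i)=j}\lambda_i\ge\frac{\varsigma_j^2}2 .
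\]
Thus $|p_j-\Phi(\epsilon\sqrt v)|\le A/\sqrt K$ for a constant $A$. Moreover, for constants $c,c'>0$,
\[
\sum_j(p_j-p_j')\ge c\,\delta^2\sum_i\lambda_i-O(K\delta)\ge c'K\ell-O(K^{-1})\ge\frac{c'}2K\ell,
\]
provided that $c_1$ is large. Take $G$ from Lemma~\ref{lem:ramp} with $p_*=\Phi(\epsilon\sqrt v)$; it does not depend on the labels. Averaging over the labels, the two Bayes gains differ by at least a constant times $\min(1,\rho_n)$. They also differ by at most $\Delta_n$, because the ideal rule can be applied to a synthetic sample. This proves the lower bound.

Finally, $\rho_n\to0$ implies $\ell\to0$ and hence $\Delta_n\to0$. If $\rho_n\not\to0$, then $\ell\gtrsim K^{-1/2}$ along a subsequence, and the lower bound applies.
\end{proof}

\subsection{Densities that may vanish}

Assumption~\ref{ass:C2} allows $f$ to have zeros. The next theorem shows that zeros change the threshold, and that additional smoothness then gains only a subpolynomial factor.

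\begin{Theo}\label{thm:zero}
There is an absolute constant $L_0$ such that the following holds for $L\ge L_0$ and equal horizons $T_i=T=T(n)$.
\begin{enumerate}
\item[(a)] $\Delta_n(\cF(2,L,0))\to0$ if and only if $T/n\to\infty$.
\item[(b)] For every $s>2$, $\Delta_n(\cF(s,L,0))\to0$ if and only if $\liminf_n\log T/\log n\ge1$.
\end{enumerate}
\end{Theo}

\begin{proof}[\bf Proof of Theorem~\ref{thm:zero}]
We write $t=1-x$ and $q=P_Tf$, and we often use $(\sqrt y-\sqrt z)^2\le\min\{|y-z|,(y-z)^2/z\}$.

Both lower bounds rest on one observation. A Markov kernel cannot decrease the affinity of two laws, and moving one law by $\Delta$ in total variation changes the affinity by at most $\sqrt{2\Delta}$. Hence, for two densities of the class, the affinity of the path laws exceeds that of the ideal laws by at most $2\sqrt{2\Delta_n}$.

\step1 We prove (a). By Taylor's formula and Lemma~\ref{lem:op}(i),
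\begin{equation}\label{eq:L1}
|q-f|\lesssim|f'|\,|\mu|+T^{-1}.
\end{equation}
So $\|q-f\|_1\lesssim1/T$, and the $1$-imputations give $\Delta_n\lesssim n/T$.

Conversely, suppose that $T\lesssim n$ along a subsequence. Let $f_*$ be a smooth density supported in $[0,1/2]$. Let $\chi\ge0$ be smooth and $1$-periodic, with mean one and support inside $(0,1/2)$ modulo $1$. Put $k=2\lceil\sqrt n\rceil$ and $g_+(x)=2\chi(kx)\ind_{[1/2,1]}(x)$, and let $g_-$ be the translate of $g_+$ by $1/(2k)$. The densities
\[
f_\pm=(1-1/n)f_*+g_\pm/n
\]
belong to $\cF(2,L_0,0)$ for a suitable $L_0\ge12$. As $f_*,g_+,g_-$ have disjoint supports, the ideal affinity is $(1-1/n)^n$. By \eqref{eq:chi}, the affinity of $\pi_T(\cdot|x)$ and $\pi_T(\cdot|x+1/(2k))$ is at least some $c>0$ for $x\ge1/2$. The affinity is jointly concave, so that of the paths is at least $(1-1/n+c/n)^n$. Thus $\Delta_n\not\to0$.

\step2 We prove necessity in (b). Longer paths are more informative, so we may assume that $T=n^\gamma$ along a subsequence, with $0<\gamma<1$. Take
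\[
f_0(x)=6x(1-x),\qquad f_1=(1-\epsilon)f_0+\epsilon,\qquad\epsilon=(n\log n)^{-1/2}.
\]
Both belong to the class, and $\He^2(f_0,f_1)\lesssim\epsilon^2\log(1/\epsilon)\lesssim1/n$. Let $h=T^{-1/2}$ and $D=[1-h,1]$. Then
\[
\int_D(\sqrt{f_1}-\sqrt{f_0})^2\gtrsim\epsilon^2\int_\epsilon^h\frac{\dd t}t\gtrsim\frac{1-\gamma}n .
\]
Enlarge the data by revealing $C_i$ whenever $C_i\notin D$. The complement of $D$ then contributes to the squared Hellinger distance of one individual exactly as in the ideal experiment. The contribution of $D$ is at most
\[
\sum_l\frac{\bigl(\epsilon\int_D\pi_T(l|y)\dd y\bigr)^2}{\int_Df_0(x)\pi_T(l|x)\dd x}\le\frac{\epsilon^2h^2}{\int_Df_0}\,\sup_{x,y\in D}e^{T(y-x)^2/x}\lesssim\epsilon^2=o(1/n),
\]
by \eqref{eq:chi} and the joint convexity of $(y,z)\mapsto y^2/z$. The two affinities for one individual are thus $1-O(1/n)$ and differ by at least $c/n$. Their $n$-th powers stay apart, and $\Delta_n\not\to0$.

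\step3 It remains to prove sufficiency in (b). The classes are nested, so we may assume that $2<s\le3$. Fix $\eta\in(0,1/20)$ and set, from now on,
\[
h=n^{-1/2+\eta},\qquad H=n^{-2/5},\qquad\tau=\frac\eta{nh},\qquad D=[1-h,1].
\]
For large $n$ we have $T\ge n^{1-\eta/2}$, so that $T^2h^2\ge n^{1+\eta}$. All bounds below are uniform in $f$ and hold for large $n$, with constants independent of $\eta$. We write $f(D)=\int_Df$, $\alpha=f(1)$ and $\beta=-f'(1)$. In this step we show that
\begin{equation}\label{eq:out}
\int_{[0,1]\setminus D}(\sqrt q-\sqrt f)^2+\bigl(\sqrt{q(D)}-\sqrt{f(D)}\bigr)^2=o(1/n).
\end{equation}

A second-order Taylor expansion and Lemma~\ref{lem:op}(i) give $|q-f|\lesssim e_1+e_2$, with
\[
e_1=(|f'|+|f''|)/T,\qquad e_2=T^{-s/2}+T^{-2}t^{-3}.
\]
Hence $(\sqrt q-\sqrt f)^2\lesssim\min(e_1,e_1^2/f)+e_2$. The integral of $e_2$ over $t\ge h$ is $o(1/n)$. For the first term, put $\nu=(s-2)/10$ and
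\[
E=\bigl\{f\le T^{-1/2},\ |f'|+|f''|\ge2T^{-\nu}\bigr\}.
\]
Divide $[0,1]$ into $O(T^{1/10})$ intervals on which $f'$ and $f''$ oscillate by at most $T^{-\nu}/2$. On an interval that meets $E$, one of $|f'|$ and $|f''|$ is at least $T^{-\nu}/2$ throughout. The part of this interval where $0\le f\le T^{-1/2}$ then has measure $O(T^{-1/4+\nu/2})$. So $E$ has measure $O(T^{-1/10})$. On $E$ we have $e_1\lesssim1/T$, and off $E$ we have $\min(e_1,e_1^2/f)\lesssim T^{-1-\nu}$. Therefore $\int\min(e_1,e_1^2/f)\lesssim T^{-1-\nu}=o(1/n)$.

For the second term of \eqref{eq:out}, the bound \eqref{eq:L1} gives $|q(D)-f(D)|\lesssim(|\beta|+h)/T$. Since $f\ge0$,
\[
f(D)\ge\int_0^h|\alpha+\beta t|\dd t-Lh^3\ge|\beta|h^2/4-Lh^3 .
\]
That term is thus $O(h/T)$ if $|\beta|\le8Lh$, and $O(T^{-2}h^{-2})$ otherwise. This proves \eqref{eq:out}.

\step4 Suppose that we have at least $n/3$ independent draws $X_i$ from $p\in\{f,q\}$. We construct a positive function $g$ on $D$ such that
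\begin{equation}\label{eq:in}
\E\int_D(\sqrt g-\sqrt f)^2\lesssim\eta/n .
\end{equation}
Let
\[
\phi_0(t)=\frac1\lambda\Bigl(\frac1t-\frac2{H+h}\Bigr)\ind_{[h,H]}(t),\qquad\phi_1(t)=\frac{96}{H^3}\Bigl(t-\frac{3H}4\Bigr)\ind_{[H/2,H]}(t),
\]
where $\lambda\asymp\log n$ is chosen so that $\int\phi_0=1$. Then $\int t\phi_0=\int\phi_1=0$ and $\int t\phi_1=1$. Let $\widehat\alpha$ and $\widehat\beta$ be the sample means of $\phi_0(1-X_i)$ and $\phi_1(1-X_i)$, and put $g=(\widehat\alpha+\widehat\beta t)_++\tau$.

For $t\in[h,H]$, Lemma~\ref{lem:op}(ii) gives $|p-\alpha-\beta t|\lesssim\zeta:=H^2+|\beta|/(Th)$. Since $H^2=o(\tau)$ and $Th^2\ge1$, it follows that $p\lesssim\alpha+\tau+|\beta|t$ there. Using $|\phi_0|\lesssim1/(t\log n)$ and $|\phi_1|\lesssim H^{-2}$, we obtain
\[
\E(\widehat\alpha-\alpha)^2\lesssim\zeta^2+\frac{\alpha+\tau}{nh\log^2n}+\frac{|\beta|}{n\log n},\qquad
\E(\widehat\beta-\beta)^2\lesssim\frac{\zeta^2}{H^2}+\frac{\alpha+\tau+|\beta|H}{nH^3}.
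\]
We have $\zeta^2\lesssim n^{-8/5}+|\beta|n^{-1-\eta}$, $\tau/(nh)=\eta n^{-1-2\eta}$ and $h/H\le n^{-1/20}$. Hence, uniformly on $D$,
\begin{equation}\label{eq:lin}
\E(\widehat\alpha+\widehat\beta t-f)^2\lesssim\frac{\alpha+\tau}{nh\log^2n}+\frac{|\beta|}{n\log n}.
\end{equation}

Next, $f+\tau\gtrsim\alpha+\tau+|\beta|t$ on $D$. For $\beta\ge0$, this follows from Taylor's formula and $h^2=o(\tau)$. For $\beta<0$, use in addition $f(1-2t)\ge0$, which gives $|\beta|t\le\alpha/2+Lh^2$. Consequently,
\[
\int_D\frac{\alpha+\tau}{f+\tau}\lesssim h,\qquad\int_D\frac{|\beta|}{f+\tau}\lesssim\log\Bigl(1+\frac{Lh}\tau\Bigr)\lesssim\eta\log n .
\]
Now \eqref{eq:in} follows from \eqref{eq:lin}, the identity $\tau h=\eta/n$ and the inequality
\[
(\sqrt g-\sqrt f)^2\le2\,\frac{(\widehat\alpha+\widehat\beta t-f)^2}{f+\tau}+2\tau .
\]

\step5 In (S1) and (S2), use $g$ as the pilot, with $p=q$ and $p=f$ respectively. Take the $1$-imputations of the other half, and replace each one that falls in $D$ by a fresh draw from $g/g(D)$. Given $g$, the resulting variables are independent. Their density $q^*$ equals $q$ outside $D$ and $g\,q(D)/g(D)$ on $D$. We have
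\[
\|\sqrt{q^*}-\sqrt g\|_{L^2(D)}=\bigl|\sqrt{q(D)}-\sqrt{g(D)}\bigr|\le\bigl|\sqrt{q(D)}-\sqrt{f(D)}\bigr|+\|\sqrt f-\sqrt g\|_{L^2(D)} .
\]
By \eqref{eq:out} and \eqref{eq:in}, $\E\He^2(q^*,f)\lesssim\eta/n$. Then \eqref{eq:split} gives $\limsup_n\Delta_n\lesssim\sqrt\eta$, and we let $\eta\downarrow0$.
\end{proof}

\subsection{Special cases and the Beta benchmark}

\paragraph{Three observation designs.}
Take $s=2$ and $\kappa>0$ in Theorem~\ref{thm:pos}, so that $\rho_n\asymp n^{1/10}\ell_n(n^{2/5})$.
\begin{enumerate}
\item For equal horizons, equivalence holds if and only if $T/\sqrt n\to\infty$.
\item Suppose that $n_0$ paths have bounded horizons, and the others have a horizon $T$ with $T/\sqrt n\to\infty$. Equivalence holds if and only if $n_0=o(n^{9/10})$, whereas Theorem~\ref{thm:bern} needs only $n_0=o(n)$.
\item Under staggered entry, $T_i=iT/n$, we have $\ell_n(t)\asymp(t/T)\log(T/t)$ for $2\le T/t\le n$. By monotonicity in $T$, equivalence holds if and only if $T/(\sqrt n\log n)\to\infty$.
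\end{enumerate}

\paragraph{The Beta$(2,2)$ benchmark.}
The density $6x(1-x)$ is the benchmark of \cite{F1}. By Theorem~\ref{thm:iff}, its ideal Bernstein estimator of optimal order can be reproduced exactly when $T/n^{2/5}\to\infty$. In contrast, Step 2 of the last proof shows that every horizon $T\le n^\gamma$ with $\gamma<1$ loses information about a small uniform contamination of this density.

\section*{General conclusion}

The sequential limit of \cite{F1} can be replaced by the joint condition $\ell_n(n^{2/5})\to0$, which covers unequal horizons and is necessary for reproducing the ideal estimator of optimal order. Transferring every statistical procedure requires longer paths. The exact requirement is given by Theorem~\ref{thm:pos} for densities bounded away from zero, and by Theorem~\ref{thm:zero} for densities that may vanish.

Two questions remain open. Theorem~\ref{thm:zero} is restricted to equal horizons. Theorem~\ref{thm:pos} gives only an upper bound on the distance when $\ell<c_1K^{-2}$, a range that lies well inside the region of equivalence.

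\appendix
\section{Proofs of the auxiliary lemmas}\label{app}

\begin{proof}[\bf Proof of Lemma~\ref{lem:op}]
With respect to $w(y)\dd y$, the Markov operator $P_{w,T}$ has the symmetric kernel
\[
\sum_l\frac{\pi_T(l|x)\,\pi_T(l|y)}{\langle w,\pi_T(l|\cdot)\rangle}.
\]
This gives the self-adjointness, the contraction property and the density of the imputation.

For $j\in\{0,1,3\}$, integrate the derivative of $y(y-x)^j\varpi_l(y)$ over $[0,1]$, and then average over $l=N\sim\pi_T(\cdot|x)$. With
\[
\zeta=\xi_x-x,\qquad Z=N-Tx+1+\xi_x(\log w)'(\xi_x),\qquad z(x)=\E\varpi_N(1)\ge0,
\]
the result is
\[
(1-x)^jz(x)+T\,\E\zeta^{j+1}=\E[\zeta^jZ]+j\,\E[\xi_x\zeta^{j-1}],
\]
where the last term is absent for $j=0$. We have $|\E Z|\le1+\Lambda$ and $\E Z^4\lesssim T^2$.

For $j=1$, the inequality $|\zeta Z|\le T\zeta^2/2+Z^2/(2T)$ gives $\E\zeta^2\lesssim1/T$. For $j=3$, the inequality $|\zeta^3Z|\le3T\zeta^4/4+Z^4/(4T^3)$ gives
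\[
(1-x)^3z(x)+\tfrac T4\E\zeta^4\lesssim1/T .
\]
For $j=0$, we get $T\mu(x)=\E Z-z(x)$. This proves the pointwise bounds in (i). Together with $|\mu|\le(\E\zeta^2)^{1/2}\lesssim T^{-1/2}$, they imply $\|\mu\|_1\lesssim1/T$ and $|\mu|\lesssim\omega_T$.

For (ii), observe that
\[
|g(y)-g(x)-g'(x)(y-x)|\le(y-x)^2\mathcal Mg''(x),\qquad|g'(x)|\le|g'(1)|+(1-x)\mathcal Mg''(x).
\]
Put $y=\xi_x$, take expectations, and use $(1-x)\omega_T(x)\le1/T$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:pilot}]
Let $\Pi$ be the orthogonal projection onto $\cV$. Norms on polynomials of degree at most $r$ are equivalent. By scaling, for $v\in\cV$ and bounded $g$,
\[
\|v^{(j)}\|_\infty\lesssim K^j\|v\|_\infty\lesssim K^{j+1/2}\|v\|_2,\qquad\|\Pi g\|_\infty\lesssim\max_lK\int_{I_l}|g| .
\]
Comparing $f$ with its Taylor polynomial on each cell then gives $\|(f-\Pi f)^{(j)}\|_\infty\lesssim K^{j-s}$ for $j=0,1,2$.

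Let $d(x)$ be the distance from $x$ to the endpoints of its cell. For $v\in\cV$,
\[
|v(y)-v(x)|\lesssim\|v\|_\infty\bigl(K|y-x|+\ind_{\{|y-x|\ge d(x)\}}\bigr).
\]
Lemma~\ref{lem:op}(i) and Chebyshev's inequality give
\[
|(I-P_T)v(x)|\lesssim\|v\|_\infty\Bigl(\frac K{\sqrt T}+\min\Bigl\{1,\frac1{Td(x)^2}\Bigr\}\Bigr).
\]
The average of the right-hand side over a cell is $O(\|v\|_\infty K/\sqrt T)$. For small $\varepsilon_0$, the operator $\Pi(I-\bar P)$ on $\cV$ therefore has norm at most $1/2$ for $\|\cdot\|_\infty$. Its eigenvalues are then at most $1/2$ in modulus. Since it is symmetric, its norm for $\|\cdot\|_2$ is also at most $1/2$. Thus $\Gamma:=\Pi\bar P|_{\cV}$ is invertible, and $\Gamma^{-1}$ has norm at most $2$ in both senses.

It follows that $\E\widehat v-\Pi f=\Gamma^{-1}\Pi\bar P(f-\Pi f)$ has supremum norm $O(K^{-s})$. So the bias of $\widehat v^{(j)}$ is uniformly $O(K^{j-s})$.

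For the variance, let $\phi\in\cV$ represent the functional $v\mapsto v^{(j)}(x)$, so that $\|\phi\|_2^2\lesssim K^{2j+1}$. Then $\widehat v^{(j)}(x)$ is the sample mean of the $(\Gamma^{-1}\phi)(X_i)$. The densities of the $X_i$ are bounded by $L$, so its variance is $O(K^{2j+1}/n)=O(K^{2j-2s})$. This proves the first claim.

For the second, let $\iota u=(u,u'/K,u''/K^2,u(1),u'(1)/K)$, an element of the Hilbert space $(L^2)^3\times\mathbb R^2$. The set $\iota\cF(s,L,\kappa)$ is convex. It is also closed, because $\cF(s,L,\kappa)$ is compact in $C^1([0,1])$ and weak derivatives pass to $L^2$ limits. Define $\iota w$ as the projection of $\iota\widehat v$ onto this set. The projection is $1$-Lipschitz and fixes $\iota f$. Hence $w$ is measurable, and $\|w-f\|_{[K]}\le\|\widehat v-f\|_{[K]}$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:gram}]
Put $M=m-1$, $j=\lfloor mx\rfloor$, $l=\lfloor my\rfloor$ and $z=(j+l)/(2M)$. The Beta integral gives
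\[
\langle k_m(\cdot,x),k_m(\cdot,y)\rangle=\frac{m^2}{2M+1}\,\frac{\binom Mj\binom Ml}{\binom{2M}{j+l}}=\frac{m^2}{2M+1}\,\frac{p_j(M,z)\,p_l(M,z)}{p_{j+l}(2M,z)} .
\]
By the local de Moivre--Laplace theorem, this equals
\[
\sqrt m\,\psi(z)\exp\Bigl(-\frac{(j-l)^2}{4Mz(1-z)}\Bigr)(1+o(1)),
\]
uniformly in the stated range. Here $z=x+o(1)$ and $j-l=m(x-y)+O(1)$. Apply this to the pairs $(x,x)$, $(y,y)$ and $(x,y)$, and expand the squared norm.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:shuffle}]
Generate the list one entry at a time. Suppose that $j$ indices remain unused, and call this set $E_j$. Given $E_j$ and the earlier entries, the next entry has density $\bar q_{E_j}=j^{-1}\sum_{i\in E_j}q_i$. The chain rule, the convexity of $\KL$ and the bound $\KL\le\chi^2$ give
\[
\kappa\,\KL(Q,f^{\otimes M})\le\sum_{j=1}^M\E\|\bar q_{E_j}-f\|_2^2 .
\]
The set $E_j$ is uniform among the subsets of size $j$. By the variance formula for sampling without replacement, the $j$-th term is at most
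\[
\Bigl\|\frac1M\sum_i(q_i-f)\Bigr\|_2^2+\frac1{jM}\sum_i\|q_i-f\|_2^2 .
\]
Summing over $j$ gives the claim.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:test}]
The optimal guess is the sign of $\sum_i\log\frac{1+\delta U_i}{1-\delta U_i}$. The summands equal $2\delta U_i+O(\delta^3|U_i|^3)$ and are independent under $Q_\pm$. Under $Q_\pm$, the sum has mean $\pm2\varsigma^2(1+O(\delta))$ and variance $4\varsigma^2(1+O(\delta))$. Each summand is $O(\delta)$, so the Berry--Esseen theorem gives the claim.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:ramp}]
Let $G$ increase linearly from $0$ to $1$ on the interval with center $Kp_*$ and half-length $(A+4)\sqrt K$, and be constant on either side. Put $d=\sum_j(p_j-p_j')$; we may assume that $d>0$. Let $\Sigma^t$ be the Bernoulli sum with parameters $p_j-t(p_j-p_j')$, and let $\Sigma^t_{-j}$ be this sum without its $j$-th term. Then
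\[
-\frac{\dd}{\dd t}\E G(\Sigma^t)=\sum_j(p_j-p_j')\,\E\bigl[G(\Sigma^t_{-j}+1)-G(\Sigma^t_{-j})\bigr]\ge0 .
\]
For $t\le\min(1,\sqrt K/d)$, the mean of $\Sigma^t_{-j}$ is within $(A+2)\sqrt K$ of $Kp_*$, and its variance is at most $K/4$. With probability at least $3/4$, both $\Sigma^t_{-j}$ and $\Sigma^t_{-j}+1$ thus lie in the interval where $G$ is linear. For such $t$, the right-hand side is at least $3d/(8(A+4)\sqrt K)$. Integrating in $t$ completes the proof.
\end{proof}

\end{document}
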